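# Outlier Privacy Composes for Almost Everyone

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lui and Pass showed that one $(k,\epsilon)$-simple outlier private algorithm, run on a random sample, gives every individual a distributional form of differential privacy. Two such algorithms can expose an individual completely. We ask *how many* individuals $m$ such algorithms can expose. For a sample of expected size $n$, constant $\epsilon$, and any $m\le k$ adaptively chosen algorithms, we show that the information revealed about individual memberships sums to $O(\frac nk\, m\log 2m)$. For $1\ll m\ll k$ the bound is $(\frac12+o(1))\frac nk\, m\log_2 m$ bits, and it is attained, including the constant, by histograms that suppress small counts. In particular, reconstructing a sample drawn at rate $1/2$ takes $(4+o(1))k/\log_2k$ algorithms. For fixed algorithms with $\epsilon=0$, we also show that all individuals outside a small set keep distributional differential privacy, with $\delta$ exponentially small in $k/(m\log 2m)$.

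## 1 Introduction

Statistical agencies often publish exact counts for large groups and withhold the counts for small ones. *Simple outlier privacy*, introduced by Lui and Pass [LP15], turns this practice into a definition. A record is a $k$-outlier if at most $k$ records in the data set are interchangeable with it from the algorithm's point of view. A $(k,\epsilon)$-simple outlier private algorithm must give $\epsilon/k$-differential privacy to the $k$-outliers, and it owes nothing to anyone else. Lui and Pass proved that everyone is nevertheless protected when the data set is a suitable random sample.

That guarantee concerns a single release. Lui and Pass point out that outlier privacy usually does not compose, and the distributional guarantee does not compose either.

**Example 1** (Two Tables from One Survey). An agency publishes two tables from a survey of patients, suppressing all counts of at most $k$. The first table counts the respondents in a large town. The second counts the respondents in that town other than Alice. Each table is $(k,0)$-simple outlier private, and their difference tells whether Alice is a respondent.

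Attacks of this kind are old (see [DDS79]). Notice, however, that this one uses up a bin of more than $k$ records in each table in order to expose one person. Repeating it with $m$ tables on $n$ records exposes about $mn/k$ people. Could a better choice of algorithms expose far more? The algorithms need not be histograms, their equivalence classes may overlap arbitrarily, and each may be chosen after the earlier outputs are seen. This leads to our question:

*When outlier private algorithms are composed, how many individuals can lose their privacy?*

### 1.1 Our Results

Each member $t$ of a population is sampled independently, with an arbitrary probability $p_t$. Let $X_t$ indicate whether $t$ is sampled, and let $n=\sum_tp_t$. We measure the harm done by a transcript $T$ by its *total individual leakage* $\Lambda(T)=\sum_tI(X_t;T)$.

**A Sharp Composition Theorem.** For any $m\le k$ adaptively chosen $(k,\epsilon)$-simple outlier private algorithms, we prove (Theorem 4) that
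$$\Lambda(T)\le\frac{mn}{k}\left[\Big(\frac12+\frac{2m}{k}\Big)\ln m+O\big(1+\epsilon+\ln\ln 3m\big)\right].$$
The hidden constant is absolute. In particular, it does not depend on the population or on the sampling probabilities.

The logarithm and the constant $1/2$ are both necessary (Theorem 12). At sampling rate $1/2$, the largest fraction of the population that can be exposed is
$$(1+o(1))\min\Big\{1,\frac{m\log_2m}{4k}\Big\}.$$
Fixed histograms with suppression attain this fraction. Thus, to first order, neither adaptivity nor the use of more general algorithms helps the adversary.

**Distributional Differential Privacy for Almost Everyone.** A bound on mutual information only gives differential privacy with a polynomially small $\delta$. For fixed $(k,0)$-simple outlier private algorithms we prove more (Theorem 13). Suppose for simplicity that there is a common sampling rate of at most $1/2$. Then, for every $L$, all but an $O(Lm\log(2m)/k)$ fraction of the population has $(\gamma,7e^{-L\gamma^2/40})$-distributional differential privacy for all $\gamma\le1$. So 99% of the population keeps a guarantee of the form proved in [LP15], with $k/(m\log 2m)$ in place of $k$. We show that this statement becomes false if $\epsilon>0$, or if the algorithms are not fixed in advance.

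**The Main Idea.** The obvious bound is $\Lambda(T)\le I(X;T)$. It is too weak: a single histogram can have $I(X;T)$ of order $\frac nk\log k$, while its individual leakage is $O(n/k)$. Most of the information in a count describes correlations between individuals. We show that this part of the information is, up to a small error, the log-determinant of a covariance matrix. The same determinant appears in an upper bound and in a lower bound on $I(X;T)$, and it cancels.

**Comparison to Related Work.** The closest results are the single-release theorems for outlier privacy [LP15, Theorem 22], crowd-blending privacy [GHLP12], safe $k$-anonymization [LQS12], and suppressed histograms [BGKS13]. Li, Qardaji and Su [LQS12] show that guarantees based on sampling can be destroyed by a second release, even a differentially private one, and they recommend a fresh sample for each release. Composition attacks on $k$-anonymity appear in [GKS08]. The positive results we know of restrict the queries [BBG+11], assume that a release stays private given the other releases [BGKS13], or treat parallel composition [BR26]. We allow arbitrary outlier private algorithms on one sample and bound the number of people for whom privacy fails. We know of no earlier theorem of this kind.

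Several ingredients come from elsewhere. Our attack uses the coin-weighing schemes of Lindström [Lin65] and of Cantor and Mills [CM66]. Lemma 8 is an anti-concentration inequality of Halász type. Like the inequalities of Ferber, Jain and Zhao [FJZ18], it rests on Fourier inversion and Hölder's inequality. Their bound on point probabilities is in terms of ranks, whereas we need a determinant. Telescoping a determinant along a sequence of predictions is familiar from online regression [AW01]. Lemma 14 uses McDonald's extraction of Bernoulli parts [McD79], and the subsampling step in Section 3 is analogous to the sampling lemma of [KKT95].

**Some Remarks and Future Directions.** The adversary may choose who is exposed, so our theorems do not make outlier privacy a substitute for differential privacy. We prove that the constant $1/2$ is attained only at sampling rate $1/2$. We leave open the range $m>k$, which matters only when the sampling probabilities are close to $0$ or $1$, and the optimal joint dependence on $L$ and $m$ in Theorem 13.

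## 2 Composing Outlier Private Algorithms

A data set is a finite multiset of records. We write $Z\approx_{\gamma,\delta}Z'$ if $\Pr[Z\in E]\le e^\gamma\Pr[Z'\in E]+\delta$ for every event $E$, and likewise with $Z$ and $Z'$ exchanged. We omit $\delta$ when it is $0$. Information is measured in nats, and $\mathrm{KL}$ denotes relative entropy. Throughout, $k$ is a positive integer and $\epsilon\ge0$.

**Definition 1** (Simple outlier privacy [LP15]). Records $t,t'$ are *equivalent* for an algorithm $\mathcal M$ if replacing $t$ by $t'$ in a data set never changes the output distribution. A record $t\in D$ is a *$k$-outlier* if at most $k$ records of $D$ are equivalent to it. The algorithm is *$(k,\epsilon)$-simple outlier private* if $\mathcal M(D)\approx_{\epsilon/k}\mathcal M(D\setminus\{t\})$ for every $D$ and every $k$-outlier $t\in D$.

For example, a *suppressed histogram*, which replaces every count of at most $k$ by $0$, is $(k,0)$-simple outlier private [LP15, Theorem 8].

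A *population* $\mathcal P$ is a finite set of records, made distinct by identifiers if necessary. The bits $X_t$, $t\in\mathcal P$, are independent with means $p_t\in(0,1]$. We put $D=\{t:X_t=1\}$ and $n=\sum_tp_t$. Let $v(x)=x(1-x)$, and define the *weight* of $S\subseteq\mathcal P$ to be $\sum_{t\in S}v(p_t)$. If all $p_t\le1/2$, this is within a factor of $2$ of $\mathbb E|D\cap S|$. Individuals with $p_t=1$ are already known to the adversary and have weight $0$. We include them in every exceptional set without comment.

**Definition 2** (Adaptive composition and leakage). In each of $m$ rounds, an adversary chooses an algorithm based on its coins and the earlier outputs. It receives the output of that algorithm on $D$, computed with fresh coins. The *transcript* $T$ consists of the adversary's coins and the $m$ outputs. For any random variable $T$, we let $\Lambda(T)=\sum_{t\in\mathcal P}I(X_t;T)$.

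**Definition 3** (Protected individual). An individual $t$ is *$(\gamma,\delta)$-protected* in $T$ if $T|_{X_t=1}\approx_{\gamma,\delta}T|_{X_t=0}$.

By independence, this is exactly what distributional differential privacy [LP15, Definition 21] requires for $t$. Let us now state our composition theorem.

**Theorem 4.** *Let $1\le m\le k$, and let $T$ be the transcript of $m$ adaptively chosen $(k,\epsilon)$-simple outlier private algorithms. Then*
$$\Lambda(T)\le\frac{mn}k\big(B+5+3\ln(25+4B)\big),\qquad\text{where } B=\Big(\frac12+\frac{2m}k\Big)\ln m+3\epsilon+19 .$$

**Corollary 5.** *In the same setting, for all $\gamma,\delta\in(0,1]$, the individuals who are not $(\gamma,\delta)$-protected have total weight $O\big(\frac{mn}{k}\cdot\frac{\ln 2m+\epsilon}{\gamma\delta}\big)$.*

*Proof.* For distributions with densities $f,g$, let $h(f,g)=\int(\sqrt f-\sqrt g)^2$. It is standard that $\mathrm{TV}^2\le h\le\mathrm{KL}$, where $\mathrm{TV}$ is total variation distance. Let $f_x$ be the density of $T$ given $X_t=x$, and let $f$ be the density of $T$. Then
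$$I(X_t;T)\ge p_t\,h(f_1,f)+(1-p_t)\,h(f_0,f)\ge v(p_t)\,h(f_1,f_0).\tag{1}$$
Suppose $t$ is not protected. After exchanging $0$ and $1$ if necessary, we have $\int_G(f_1-f_0)>\delta$ for $G=\{f_1>e^\gamma f_0\}$. On $G$ we have $(\sqrt{f_1}-\sqrt{f_0})^2\ge(f_1-f_0)\tanh(\gamma/4)$. Hence $I(X_t;T)\ge v(p_t)\,\delta\tanh(\gamma/4)$. Summing over these individuals and applying Theorem 4 gives the claim. □

### 2.1 The Leakage of Exact Counts

We first prove a theorem about exact counts that are interleaved with arbitrary other information.

**Definition 6** (Counting process). A *counting process* is a sequence $T=(O_1,\dots,O_J)$ of random variables jointly distributed with $X$. The history $F_{j-1}=(O_1,\dots,O_{j-1})$ determines whether step $j$ is a *counting step* or a *side step*. In a counting step it also determines a set $S\subseteq\mathcal P$, and $O_j=|D\cap S|$. In a side step $O_j$ is arbitrary. The *cost* of step $j$ is the mutual information between $X$ and $O_j$ under their conditional distribution given the history.

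The cost of a step is a function of the history, and by the chain rule the expected total cost is $I(X;T)$. We often use the following standard bound. If $O_j$ is discrete and $\rho$ is a distribution determined by the history, then the cost is at most $\mathbb E[-\ln\rho(O_j)\mid F_{j-1}]$.

**Theorem 7.** *Suppose that, in a counting process, each individual always belongs to at most $m$ of the counted sets, where $m\ge1$. Suppose also that the expected number of counting steps is at most $r$, where $r>0$, and that the side steps have expected total cost at most $b$. Then*
$$\Lambda(T)\le r\big(B+5+3\ln(25+4B)\big),\qquad\text{where }B=\tfrac12\ln m+b/r.$$

We need two lemmas. The first says that a vector of counts cannot be much more concentrated than a Gaussian with the same covariance.

**Lemma 8.** *Let $m\ge1$, and let $A$ be an integer matrix with $R$ rows whose columns satisfy $|a_t|^2\le m$. Let $X$ have independent $\{0,1\}$ coordinates with variances $v_t>0$, and let $V=\mathrm{diag}(v_t)$. Then, for every $y$,*
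$$\Pr[AX=y]\le(2m)^{R/2}\det(\mathrm{Id}+AVA^\top)^{-1/2}.$$

*Proof.* Let $Z=\det(\mathrm{Id}+AVA^\top)=\det(\mathrm{Id}+V^{1/2}A^\top AV^{1/2})$. Expanding in principal minors gives
$$Z=\sum_S\det(A_S^\top A_S)\prod_{t\in S}v_t,$$
where $A_S$ consists of the columns in $S$. Choose a random set $S$ with probability proportional to its term. Its columns are linearly independent, so $|S|\le R$. Let $\ell_t=\Pr[t\in S]$. In the rest of the proof, sums over $t$ are restricted to $\ell_t>0$.

Subadditivity of entropy gives $H(S)\le\sum_t\ell_t\ln(e/\ell_t)$, and Hadamard's inequality gives $\det(A_S^\top A_S)\le m^{|S|}$. Therefore
$$\ln Z=H(S)+\mathbb E\ln\det(A_S^\top A_S)+\sum_t\ell_t\ln v_t\le\sum_t\ell_t\ln\frac{e\,m\,v_t}{\ell_t}.\tag{2}$$

Let $\|x\|$ be the distance from $x$ to the nearest integer. We have $|\mathbb Ee^{2\pi ixX_t}|=(1-4v_t\sin^2\pi x)^{1/2}\le e^{-8v_t\|x\|^2}$. By Fourier inversion,
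$$\Pr[AX=y]\le\int_{[0,1]^R}\exp\Big(-\mathbb E_S\sum_{t\in S}\frac{8v_t}{\ell_t}\|\langle a_t,\theta\rangle\|^2\Big)\,d\theta.$$
For linearly independent integer columns and uniform $\theta$, the values $\langle a_t,\theta\rangle \bmod 1$ are independent and uniform, since all their nontrivial joint Fourier coefficients vanish. Also, $\int_0^1e^{-w\|x\|^2}dx\le\sqrt{\pi/w}$. Hölder's inequality, with the probabilities of the sets $S$ as weights, now gives
$$\ln\Pr[AX=y]\le\mathbb E_S\sum_{t\in S}\frac12\ln\frac{\pi\ell_t}{8v_t}=\frac12\sum_t\ell_t\ln\frac{\pi\ell_t}{8v_t}.$$
Together with (2), this yields $2\ln\Pr[AX=y]+\ln Z\le\mathbb E|S|\cdot\ln(\pi em/8)\le R\ln2m$. □

The second lemma handles adaptivity. It controls the greatest uncertainty that the adversary ever has about an individual. Let $d(x\|y)$ denote the relative entropy between Bernoulli distributions with means $x$ and $y$.

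**Lemma 9.** *Let $q^0,\dots,q^J$ be a martingale in $[0,1]$ with $q^0=p\in(0,1)$. Let $q=q^J$, and let $s$ be the point of $[\min_jq^j,\max_jq^j]$ closest to $1/2$. Then:*

1. $\mathbb E\,d(q\|s)\le\mathbb E\,d(q\|p)$.
2. $(q^j-q^{j-1})^2\le2v(s)\,d(q^j\|q^{j-1})$ *for every $j$.*
3. $v(p)\le v(s)\le3\big(v(p)+d(q\|p)+d(q\|s)\big)$.

*Proof.* For part 1, we may assume by symmetry that $p\le1/2$. Then $s=\min\{q^*,1/2\}$, where $q^*=\max_jq^j$. Since $\partial_x d(q\|x)=(x-q)/v(x)$, we have
$$d(q\|s)-d(q\|p)=\int_p^{1/2}\mathbf 1[q^*\ge x]\,\frac{x-q}{v(x)}\,dx.$$
Doob's inequality $x\Pr[q^*\ge x]\le\mathbb E\big[q\,\mathbf 1[q^*\ge x]\big]$ shows that the integrand has expectation at most $0$.

Part 2 follows from Taylor's theorem, because $\partial_x^2d(x\|y)=1/v(x)\ge1/v(s)$ for $x$ between $q^{j-1}$ and $q^j$. (If $q^{j-1}\in\{0,1\}$, then $q^j=q^{j-1}$.)

In part 3 the first inequality is immediate. The product of the two coordinates is a $1$-Lipschitz function on the unit disc, so
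$$\big(\sqrt{v(x)}-\sqrt{v(y)}\big)^2\le(\sqrt x-\sqrt y)^2+(\sqrt{1-x}-\sqrt{1-y})^2\le d(x\|y).$$
Hence $\sqrt{v(s)}\le\sqrt{v(p)}+\sqrt{d(q\|p)}+\sqrt{d(q\|s)}$, and squaring gives the second inequality. □

*Proof of Theorem 7.* Individuals with $p_t=1$ add known constants to the counts, so we may discard them. Write $\Lambda=\Lambda(T)$ and $\lambda=\Lambda/r$.

Let $q_t^j=\Pr[X_t=1\mid F_j]$, and define $q_t$ and $s_t$ from this martingale as in Lemma 9. By the chain rule,
$$\Lambda=\mathbb E\sum_td(q_t\|p_t)=\mathbb E\sum_j\sum_td(q_t^j\|q_t^{j-1}).\tag{3}$$
Let $R$ be the number of counting steps, and let $A$ be the matrix whose rows $\chi_1,\dots,\chi_R$ are the indicator vectors of the counted sets, in order. Put
$$V=\mathrm{diag}(v(p_t)),\qquad V^*=\mathrm{diag}(v(s_t)),\qquad\Delta=\tfrac12\,\mathbb E\ln\det(\mathrm{Id}+AV^*A^\top).$$
We bound $I(X;T)$ from both sides in terms of $\Delta$.

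*The lower bound.* Fix a transcript. Let $\mu$ be the posterior distribution of $X$, and let $y$ be the vector of counts. Write $P_u$ for the product distribution with mean vector $u$. Since $\mu$ has mean $q$,
$$\mathrm{KL}(\mu\|P_u)=\mathrm{KL}(\mu\|P_q)+\sum_td(q_t\|u_t).$$
We apply this identity to $p$ and to $u=(1-\eta)q+\eta s$, where $\eta=1/(1+\lambda)$. By convexity, $d(q_t\|u_t)\le\eta\,d(q_t\|s_t)$, so
$$\mathrm{KL}(\mu\|P_p)\ge\mathrm{KL}(\mu\|P_u)+\sum_td(q_t\|p_t)-\eta\sum_td(q_t\|s_t).$$
The distribution $\mu$ is supported on $\{x:Ax=y\}$, and $v(u_t)\ge\eta\,v(s_t)$ by concavity. Lemma 8 therefore gives
$$\mathrm{KL}(\mu\|P_u)\ge-\ln P_u(Ax=y)\ge\tfrac12\ln\det(\mathrm{Id}+AV^*A^\top)-\tfrac R2\ln\tfrac{2m}\eta.$$
Taking expectations over the transcript, and using (3) and part 1 of Lemma 9, we get
$$I(X;T)\ge\Delta+(1-\eta)\Lambda-\tfrac r2\ln\tfrac{2m}\eta.\tag{4}$$

*The upper bound.* Let $A_i$ consist of the first $i$ rows of $A$. For a nonnegative diagonal matrix $U$, define $\sigma_i(U)>0$ by
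$$\sigma_i(U)^2=\frac{\det(\mathrm{Id}+A_iUA_i^\top)}{\det(\mathrm{Id}+A_{i-1}UA_{i-1}^\top)}=\min_{c\in\mathbb R^{i-1}}\Big(1+|c|^2+\big|U^{1/2}(\chi_i-A_{i-1}^\top c)\big|^2\Big).$$
The two expressions agree because each is the squared distance from $(e_i,U^{1/2}\chi_i)$ to the span of the earlier vectors of this form. Let $\sigma_i=\sigma_i(V)$ and $\sigma_i^*=\sigma_i(V^*)$. Then $1\le\sigma_i\le\sigma_i^*$, and $\sigma_i$ is known before the $i$th count is released.

Suppose that the $i$th count occurs at step $j$. It equals $\langle\chi_i,q^j\rangle$, and its conditional mean given the history is $\hat y_i=\langle\chi_i,q^{j-1}\rangle$. The earlier counts are already known, so $A_{i-1}(q^j-q^{j-1})=0$. Thus, for every $c$,
$$y_i-\hat y_i=\langle\chi_i-A_{i-1}^\top c,\;q^j-q^{j-1}\rangle.$$
Let $\kappa_i=\sum_td(q_t^j\|q_t^{j-1})$. By Cauchy–Schwarz and part 2 of Lemma 9, $|y_i-\hat y_i|\le\sigma_i^*\sqrt{2\kappa_i}$. Let $z_i$ be $y_i$ minus an integer nearest to $\hat y_i$. Then $|z_i|\le2|y_i-\hat y_i|$, so
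$$|z_i|\le e^{w_i}\sigma_i,\qquad\text{where }w_i=\ln(\sigma_i^*/\sigma_i)+\tfrac12\ln(1+8\kappa_i)\ge0.$$

Define a distribution $\rho_i$ as follows. Choose an integer $l\ge0$ with probability $\frac1{(l+1)(l+2)}$, and then choose a uniform integer in $[-e^l\sigma_i,e^l\sigma_i]$. This distribution is determined by the history. The interval contains at most $3e^l\sigma_i$ integers, so the term $l=\lceil w_i\rceil$ shows that
$$-\ln\rho_i(z_i)\le\ln\sigma_i^*+\tfrac12\ln(1+8\kappa_i)+\ln3e+2\ln(3+w_i).\tag{5}$$

To sum (5), we use the following form of Jensen's inequality. Let $g\ge0$ be smooth, concave and nondecreasing on $[0,\infty)$. If $x_i\ge0$ and $\mathbb E\sum_{i\le R}x_i\le rx$, then $\mathbb E\sum_{i\le R}g(x_i)\le r\,g(x)$. Indeed, the tangent to $g$ at $x$ has nonnegative slope and intercept.

By (3), $\mathbb E\sum_i\kappa_i\le r\lambda$. By parts 1 and 3 of Lemma 9, $V^*\preceq3(V+\Gamma)$ for a nonnegative diagonal matrix $\Gamma$ with $\mathbb E\operatorname{tr}\Gamma\le2r\lambda$. Let $G=\mathrm{Id}+AVA^\top\succeq\mathrm{Id}$. When $R\ge1$, the AM–GM inequality gives
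$$\prod_i\Big(\frac{\sigma_i^*}{\sigma_i}\Big)^2\le3^R\det\big(\mathrm{Id}+G^{-1/2}A\Gamma A^\top G^{-1/2}\big)\le3^R\Big(1+\frac{m\operatorname{tr}\Gamma}R\Big)^R.$$
Consequently,
$$\mathbb E\sum_iw_i\le\tfrac r2\ln\big(3(1+2m\lambda)(1+8\lambda)\big)\le r(2+B+\lambda).$$
Finally, $\mathbb E\sum_i\ln\sigma_i^*=\Delta$. Summing (5) and adding the cost of the side steps, we obtain
$$I(X;T)\le\Delta+b+r\Big(\tfrac12\ln(1+8\lambda)+\ln3e+2\ln(5+B+\lambda)\Big).\tag{6}$$

*Combining the bounds.* The term $\Delta$ cancels between (4) and (6). Since $\eta\lambda\le1$, what remains implies
$$\lambda\le B+5+3\ln(5+B+\lambda).$$
The inequality $3\ln x\le(x+5)/2$ gives $\lambda\le3B+20$. Substituting this into the logarithm proves the theorem. □

### 2.2 From Exact Counts to Outlier Private Algorithms

The equivalence classes of an algorithm partition $\mathcal P$ into *cells*. Call a cell $C$ *heavy* if $|D\cap C|>k$, and let $\mathcal H$ be the set of heavy cells, so that $|\mathcal H|\le|D|/k$. Let $\alpha_C=\frac1k\sum_{t\in C}p_t$, so that $\sum_C\alpha_C=n/k$. For every integer $j>k$, a union bound gives
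$$\Pr[|D\cap C|\ge j]\le(k\alpha_C)^j/j!\le(e\alpha_C)^j.\tag{7}$$

We first show that an outlier private algorithm reveals little beyond its heavy cells and their counts.

**Lemma 10.** *Let $\mathcal M$ be $(k,\epsilon)$-simple outlier private. For every $D\subseteq\mathcal P$, we have $\mathcal M(D)\approx_{\epsilon|D|/k}\rho$, where the distribution $\rho$ depends only on $\mathcal M$, the heavy cells and their counts.*

*Proof.* Remove the records outside the heavy cells one at a time. Each is a $k$-outlier when it is removed, so each removal costs $\epsilon/k$. Let $\rho$ be the output distribution on the remaining data set. Replacing records by equivalent ones does not change $\rho$, so it depends only on the remaining counts. □

The identities of the heavy cells also carry information, and an adaptive adversary can use what it has learned to make unlikely cells heavy. The next lemma limits this effect.

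**Lemma 11.** *Suppose that the partition into cells is determined by a random variable $F$. Then $H(\mathcal H\mid F)\le(5n+I(X;F))/k$.*

*Proof.* Fix a value of $F$, and let $\mu$ be the posterior distribution of $X$. Let $\rho$ be the distribution on sets of cells that includes each $C$ independently with probability $\alpha_C/(1+\alpha_C)$. With $\Phi=k\sum_{C\in\mathcal H}\ln\frac1{e\alpha_C}$, we have
$$-\ln\rho(\mathcal H)=\sum_C\ln(1+\alpha_C)+\sum_{C\in\mathcal H}\ln\frac1{\alpha_C}\le\frac nk+|\mathcal H|+\frac\Phi k.$$
Under the prior $P_p$, the cells of this fixed partition have independent counts. So (7) gives $\mathbb E_{P_p}e^\Phi\le\prod_C(1+e\alpha_C)\le e^{en/k}$. By the variational formula for relative entropy, $\mathbb E_\mu\Phi\le\mathrm{KL}(\mu\|P_p)+en/k$. Averaging over $F$ yields $H(\mathcal H\mid F)\le2n/k+I(X;F)/k+en/k^2$, which implies the claim. □

*Proof of Theorem 4.* We enlarge the transcript to a counting process, which can only increase $\Lambda$. The first step reveals the adversary's coins, at no cost. Each round then reveals:

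1. the set of heavy cells of the current algorithm, in a side step;
2. the count of each heavy cell, in one counting step per cell;
3. the output of the algorithm, in a side step.

We pad each round with constant side steps so that its length is fixed. Each individual belongs to at most $m$ counted sets, and the expected number of counting steps is at most $r=mn/k$. It remains to bound $b$.

Let $I_i$ be the mutual information between $X$ and the enlarged transcript after $i$ rounds. In round $i$, item 1 has expected cost at most $(5n+I_{i-1})/k$ by Lemma 11. Item 3 has expected cost at most $\epsilon n/k$ by Lemma 10, because mutual information is at most the average relative entropy to any fixed distribution. For item 2, the geometric distribution with mean $k$ satisfies $-\ln\rho(y)\le\ln(k+1)+y/k$. So item 2 has expected cost at most $\frac nk(\ln(k+1)+1)$.

With $c=6+\epsilon+\ln(k+1)$, we conclude that $I_i\le(1+1/k)I_{i-1}+cn/k$. Since $I_0=0$ and $i\le m\le k$,
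$$I_i\le cn\big((1+1/k)^m-1\big)\le2cr.$$
The side steps therefore have expected total cost at most
$$r\Big(5+\epsilon+\frac{2mc}k\Big)\le r\Big(19+3\epsilon+\frac{2m}k\ln m\Big).$$
Here we used $\ln(k+1)\le\ln m+\ln(2k/m)$ and $\frac mk\ln\frac{2k}m\le1$. Theorem 7 completes the proof. □

### 2.3 A Matching Attack

We use the following theorem of [Lin65, CM66]. For every $g$, a set of $g$ elements has $f(g)=(2+o(1))g/\log_2g$ fixed subsets such that every subset is determined by the sizes of its intersections with them.

**Example 2** (Weighing Coins with Suppressed Histograms). Let $m\le k$ be large. Let $s=\lceil k/\ln k\rceil$ and $g=\lfloor m/\ln m\rfloor\le s$. Divide the population into blocks of size $2k+2s$, ignoring the remainder. In each block $K$, choose
$$\min\big\{\lfloor(m-1)/f(g)\rfloor,\ \lfloor2k/g\rfloor\big\}$$
disjoint groups of $g$ *targets*. Apply the theorem above to each group, and list the resulting subsets as $S_1^K,\dots,S_{m-1}^K$, padding the list with empty sets. Let $S_0^K=\emptyset$. For $0\le i<m$, release the suppressed histogram whose bins are the sets $K\setminus S_i^K$, together with one bin for all other records.

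**Theorem 12.** *Let every $p_t$ equal $1/2$, let $N=|\mathcal P|$, and let $\epsilon$ be fixed. Suppose that $m\le k$, $m\to\infty$ and $N/k\to\infty$. Put $\phi=\min\{1,m\log_2m/(4k)\}$.*

1. *Any $m$ adaptively chosen $(k,\epsilon)$-simple outlier private algorithms have $\Lambda(T)\le(1+o(1))\,\phi N\ln2$.*
2. *Example 2 has $(1-o(1))\,\phi N$ targets, and its outputs determine the bit of each target with probability $1-o(1)$. Hence it has $\Lambda(T)\ge(1-o(1))\,\phi N\ln2$.*

*Proof.* Part 1 is trivial when $\phi=1$. Otherwise $m/k\le4/\log_2m\to0$, and we apply Theorem 4 with $n=N/2$.

For part 2, both quantities that are rounded down in the number of groups tend to infinity. So each block has $(1-o(1))\min\{\frac12m\log_2m,\,2k\}$ targets, and there are $(1-o(1))N/(2k)$ blocks.

Each bin $K\setminus S_i^K$ has at least $2k+s$ members. By Hoeffding's inequality, it is suppressed with probability at most $e^{-s^2/(6k)}=o(1/m)$. Thus, with probability $1-o(1)$, none of the $m$ bins of a given block is suppressed. Subtraction then gives every $|D\cap S_i^K|$, and these numbers determine the bits of all targets in the block. □

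By Fano's inequality, guessing a $1-o(1)$ fraction of the bits correctly in expectation requires $\Lambda(T)\ge(1-o(1))N\ln2$. So $(4+o(1))k/\log_2k$ algorithms are necessary and sufficient for such a reconstruction.

## 3 Distributional Differential Privacy for Almost Everyone

We now show that, for fixed algorithms with $\epsilon=0$, the factor $1/\delta$ in Corollary 5 can be replaced by a logarithmic dependence on $\delta$.

**Theorem 13.** *Let $T$ consist of the outputs of $m$ fixed $(k,0)$-simple outlier private algorithms. For every integer $1\le L\le k$, there is a set $\mathcal B\subseteq\mathcal P$ of weight $O\big(L\frac{mn}k\ln2m\big)$ such that every $t\notin\mathcal B$ is $(\gamma,7e^{-L\gamma^2/40})$-protected in $T$ for all $\gamma\in(0,1]$.*

The set $\mathcal B$ does not depend on the sample or on the outputs. The idea of the proof is to find, for most individuals, $L$ disjoint parts of the population that each hide the individual with constant probability. We begin with a lemma showing that such parts behave like a crowd of size $\Omega(L)$.

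**Lemma 14.** *Let $U_1,\dots,U_L$ be independent random integer vectors with sum $U$, and let $a$ be an integer vector. If $\sum_i\mathrm{TV}(U_i,U_i+a)\le L/2$, then $U\approx_{\gamma,\delta}U+a$ for all $\gamma\in(0,1]$, where $\delta=3e^{-L\gamma^2/40}$.*

*Proof.* Let $f$ be the mass function of $U_i$, and let $g(y)=\min\{f(y),f(y+a)\}$. Then $g$ has total mass $1-\mathrm{TV}(U_i,U_i+a)$, and $f(y)\ge\frac12g(y)+\frac12g(y-a)$. We can therefore write
$$U_i=U_i'+\xi_i\beta_ia,$$
where $\xi_i$ is a bit with mean $1-\mathrm{TV}(U_i,U_i+a)$ and $\beta_i$ is a fair bit independent of $(U_i',\xi_i)$. We do this independently for each $i$. By Hoeffding's inequality, $K=\sum_i\xi_i$ is at least $L/4$ except with probability $e^{-L/8}$.

Condition on all the pairs $(U_i',\xi_i)$, and suppose that $K\ge L/4$. Then $U$ is a constant plus $Qa$, where $Q\sim\mathrm{Bin}(K,1/2)$. The ratio $\Pr[Q+1=j]/\Pr[Q=j]$ equals $j/(K+1-j)$. It exceeds $e^\gamma$ only if $j>j_0=(K+1)(1+\tau)/2$, where $\tau=\tanh(\gamma/2)\ge\gamma/\sqrt5$. Moreover,
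$$\Pr[Q+1>j_0]\le2\Pr[\mathrm{Bin}(K+1,1/2)>j_0]\le2e^{-(K+1)\tau^2/2}\le2e^{-L\gamma^2/40}.$$
The other direction is symmetric. Removing the conditioning proves the lemma. □

*Proof of Theorem 13.* List the cells of all $m$ algorithms. Call a cell *large* if $\alpha_C\ge1/8$ and *small* otherwise. There are at most $8mn/k$ large cells. Let $Y=\sum_ta_tX_t$ be the vector of their counts, where $a_t$ indicates the large cells that contain $t$. For a small cell $C$, let $W_C$ be its count if it is heavy and $0$ otherwise, and let $W=(W_C)_C$. By Lemma 10 with $\epsilon=0$, the transcript is a randomized function of $(Y,W)$. It suffices to prove protection in $(Y,W)$.

*The small cells have little entropy.* For a small cell, let $x=e\alpha_C\le e/8<1/e$ and $P_j=\Pr[W_C=j]$. We use $-P_0\ln P_0\le1-P_0$, the inequality $P\ln(e/P)\le2\sqrt P$, and (7) to get
$$H(W_C)\le\sum_{j>k}P_j\ln\frac e{P_j}\le2\sum_{j>k}x^{j/2}\le5x^{(k+1)/2}\le23\,\alpha_Ce^{-k/2}.$$
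Hence
$$H(W)\le23\,\frac{mn}k\,e^{-k/2}.\tag{8}$$

*Finding the crowds.* For $G\subseteq\mathcal P$, let $Y_G=\sum_{u\in G}a_uX_u$. With $h$ as in (1), put $h(t,G)=h(Y_{G\setminus\{t\}},\,Y_{G\setminus\{t\}}+a_t)$. Theorem 7 and (1), applied to the counts $Y_G$, show that for every $G$,
$$\sum_{t\in G}v(p_t)\,h(t,G)\le\Lambda_0,\qquad\text{where }\Lambda_0=O\Big(\frac{mn}k\ln2m\Big).$$

Assign the individuals independently and uniformly to groups $G_1,\dots,G_{2L}$. The quantity $h(t,G_i)$ is independent of the event $t\in G_i$, so $\mathbb E\sum_{t\in\mathcal P}v(p_t)h(t,G_i)\le2L\Lambda_0$. We can therefore fix an assignment with
$$\sum_{t\in\mathcal P}v(p_t)\sum_{i=1}^{2L}h(t,G_i)\le4L^2\Lambda_0.$$
Put $t$ in $\mathcal B$ if $\sum_ih(t,G_i)>L/4$. These individuals have weight at most $16L\Lambda_0$. For any other $t$ and any $L$ groups not containing $t$, Cauchy–Schwarz and $\mathrm{TV}^2\le h$ show that the distances $\mathrm{TV}(Y_{G_i},Y_{G_i}+a_t)$ sum to at most $L/2$.

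Call $G_1\cup\dots\cup G_L$ and $G_{L+1}\cup\dots\cup G_{2L}$ the two *halves*, and order each half arbitrarily. Let $Z_t$ consist of $Y$ and the bits of the individuals who precede $t$ in its half. Given all the other bits in $t$'s half, $Y$ is a constant, plus $a_tX_t$, plus the sum of the $L$ independent vectors $Y_{G_i}$ from the other half. By Lemma 14, every $t\notin\mathcal B$ is $(\gamma,3e^{-L\gamma^2/40})$-protected in $Z_t$.

*Adding the small cells.* The chain rule, applied within each half, gives $\sum_tI(X_t;W\mid Z_t)\le2H(W)$. Add $t$ to $\mathcal B$ if $I(X_t;W\mid Z_t)>v(p_t)e^{-k/2}$. By (8), this adds weight at most $46mn/k$.

Fix $t\notin\mathcal B$, and draw $W'$ from the conditional distribution of $W$ given $Z_t$, using fresh coins. Then $(Z_t,W')$ is a post-processing of $Z_t$, and
$$I(X_t;W\mid Z_t)=\sum_{x\in\{0,1\}}\Pr[X_t=x]\;\mathrm{KL}\big((Z_t,W)|_{X_t=x}\,\big\|\,(Z_t,W')|_{X_t=x}\big).$$
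Both probabilities are at least $v(p_t)$. So, for each $x$, the two distributions are within total variation distance $e^{-k/4}$. Passing from $(Z_t,W')$ to $(Z_t,W)$ thus increases $\delta$ by at most $(1+e^\gamma)e^{-k/4}\le4e^{-L\gamma^2/40}$. Since $(Z_t,W)$ contains $(Y,W)$, the theorem follows. □

### 3.1 Both Hypotheses Are Needed

The algorithms in Theorem 13 must be fixed. Suppose the adversary permutes the population at random and then runs Example 2. For every individual $t$, conditioned on $X_t=1$, the transcript proves that $X_t=1$ with probability $(1-o(1))\phi$. So nobody is $(\gamma,\phi/2)$-protected for any finite $\gamma$.

More surprisingly, Theorem 13 also fails for fixed algorithms when $\epsilon>0$. The example below uses an observation of Kifer and Machanavajjhala [KM11]: known margins of a table allow an adversary to average away the noise in its entries.

**Example 3** (Exact Margins and One Noisy Histogram). Fix $\epsilon>0$, and let $\ell=\lceil\log_2(800k^2/\epsilon^2)\rceil$. Sample the population $\mathcal P=\{1,\dots,4k\}^\ell$ at rate $1/2$. For $i\le\ell$, the algorithm $\mathcal M_i$ is the suppressed histogram whose bins are the lines in direction $i$. The algorithm $\mathcal M_{\ell+1}$ chooses a uniform $z\in\mathcal P$ and defines, for each $J\subseteq\{1,\dots,\ell\}$,
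$$R_J=\{x\in\mathcal P: x_i\ne z_i\text{ exactly for }i\in J\}.$$
It releases $z$ and the counts $c_J=|D\cap R_J|$, each with independent Laplace noise of scale $k/\epsilon$.

**Proposition 15.** *The $m=\ell+1=O(\log k)$ algorithms above are $(k,\epsilon)$-simple outlier private. For large $k$, no individual is $(1,\delta)$-protected, where $\delta=0.9\,(4k)^{-\ell}=e^{-O(\log^2k)}$.*

*Proof.* The sets $R_J$ are disjoint, so $\mathcal M_{\ell+1}$ is $\epsilon/k$-differentially private. The other algorithms are suppressed histograms. This proves the first claim.

Each line is suppressed with probability at most $e^{-k/2}$, and there are $e^{O(\log^2k)}$ lines. So with probability $1-o(1)$ none is suppressed. For $i\notin J$, the set $R_J\cup R_{J\cup\{i\}}$ is a union of lines in direction $i$, and hence $c_J+c_{J\cup\{i\}}$ is known. Since $c_\emptyset=X_z$, every $c_J$ equals $(-1)^{|J|}X_z$ plus a known number.

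The noisy counts thus give $2^\ell$ independent unbiased estimates of $X_z$. Their average has variance $2k^2/(\epsilon^22^\ell)\le1/400$. By Chebyshev's inequality, rounding the average gives a guess that is wrong with probability at most $0.01+o(1)\le0.02$, for each $z$ and each value of $X_z$.

Now fix $t$, and consider the event that $z=t$ and the guess is $1$. It has probability at least $0.98/|\mathcal P|$ when $X_t=1$, and at most $0.02/|\mathcal P|$ when $X_t=0$. Since $0.98-0.02e>0.9$, the second claim follows. □

If Theorem 13 applied to these algorithms, then taking $L=\lceil\sqrt k\rceil$ would give $\delta=e^{-\Omega(\sqrt k)}$ for all but an $o(1)$ fraction of the population, contradicting Proposition 15.
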